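\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title{\bf Linear adjustment without a source model:\\ optimal transfer from many drifted sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the linear adjustment model of posterior drift, the source and target log odds differ by a linear function of a few features. The existing theory needs an accurate estimate of the source regression function. We show that transfer is possible when neither this function nor the drift can be estimated. We allow any number of sources, each with its own drift, and an unknown subset of them may supply arbitrary data. From any learning algorithm we build a linearly adjusted classifier that performs, up to constant factors and parametric terms, as if all the related source labels had come from the target. For VC classes the rate is minimax optimal, exactly for large related sources and up to logarithms for all sample sizes when the number of adjustment features is fixed. We also find the best constant in the oracle inequality and the cost of an unknown link function.
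\end{abstract}

\section{Introduction}

Labels from the population of interest are often scarce, while labels from other populations are plentiful. Transfer learning asks how far the second kind can replace the first. The question is hardest under \emph{posterior drift} \citep{caiwei}, where the regression function $\eta(x)=\Pr(y=1\mid x)$ changes from one population to the next.

\citet{maity} proposed a simple model for this change. With $\gamma$ the logit link and $T(x)\in\R^d$ a known feature map, a source $P$ and a target $Q$ satisfy
\[
\gamma(\eta_Q(x))=\gamma(\eta_P(x))+\beta^\top T(x).
\]
They assume that $m$ source observations give an estimate of $\eta_P$ with pointwise error $r_m$, and they fit $\beta$ on $n$ target observations. Under a margin condition with exponent $\alpha$, their bound on the excess risk is $(r_m\sqrt{\log n}+\sqrt{d/n})^{1+\alpha}$. Their practical aim, illustrated on the UK Biobank, is to predict for a small group as accurately as for the majority.

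This guarantee passes through regression, which can be much harder than classification. A decision boundary may be simple while the regression function on either side is too rough, or depends on too many variables, to be estimated. Source data also tend to come from many studies or hospitals, each with its own drift and its own covariate distribution. We therefore ask whether drifted labels are worth as much as target labels for \emph{every} classification problem, even when they are scattered over many sources. We consider $K$ sources, of which an unknown subset $S$ satisfies
\begin{equation}\label{eq:model}
\gamma(\eta_Q(x))=\gamma(\eta_k(x))+\beta_k^\top T(x),\qquad k\in S,
\end{equation}
and we assume no regularity of the regression functions $\eta_k$.

The obvious methods do not answer this question. A single source may be too small to be useful. Pooling the raw data mixes different drifts in proportions that vary with $x$. The drifts cannot be estimated and removed, because odds ratios are not preserved by averaging \citep{greenland}, so unseen variation in $\eta_k$ imitates a change in $\beta_k$. Finally, one can train a classifier for each guess of $(\beta_1,\dots,\beta_K)$ and choose among them on the target. This works for one source, but in general it asks the target to fit $Kd$ parameters.

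Our main result, Theorem \ref{thm:upper}, shows that the answer is nevertheless yes, for any learning algorithm. For example, let the target Bayes classifier lie in a class of VC dimension $V$. Let each source have $\ell$ observations, so that $m=K\ell$, and let at least half of the sources be related. Our classifier then has excess risk of order at most
\begin{equation}\label{eq:headline}
\left(\frac{V}{m}+\frac{d\log m}{\ell}+\frac{d+\log K}{n}\right)^{\frac{1+\alpha}{2+\alpha}}.
\end{equation}
The sources share the cost of the classifier, each source pays for its own drift, and the target pays for one adjustment. The bound can be small when $\ell\ll V$ and $n\ll K$, so that no source is useful alone and the target has less than one label per source. For fixed $d$, all three terms are necessary up to logarithms, unless the target sample alone does better (Theorem \ref{thm:lower}). We also determine the best leading constant for a misspecified class (Theorem \ref{thm:constant}). Lastly we find the prediction rate when the link is unknown, a case that \citet{maity} left for future work (Theorem \ref{thm:link}).

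Earlier minimax results that let the decision boundary move assume that the regression functions are smooth \citep{maity,reeve,caipu} or parametric \citep{licaili,tianfeng}. See \citet{chakraborty} for the cost of adapting to several biased sources. The theory for general classes mostly assumes a shared optimal classifier \citep{hk,hx}. Two lines of work are closest to ours. \citet{scott} needs no smoothness, and treats one source, a monotone drift that does not depend on $x$, and a Neyman--Pearson criterion. \citet{qiao}, \citet{konstantinov} and \citet{jain} learn from many batches of which some are corrupted, when the good batches have the same or nearly the same distribution. We know of no earlier result that attains a pooled rate from sources with different Bayes classifiers and unrestricted regression functions.

Our construction borrows several ideas. Rejection sampling to change the odds is due to \citet{zadrozny} and \citet{fithian}. A score that serves many decision problems at once is an omnipredictor \citep{gopalan,kimperdomo}, for which square-root rates are known \citep{okoroafor}. We obtain margin-adaptive rates by combining defensive forecasting for several losses \citep{chernov} with the second-order update of \citet{cms}, mixed over learning rates as in \citet{koolen}. The key observation is that such a score can absorb all guesses of $(\beta_1,\dots,\beta_K)$ using source labels only, without finding out which guess is right.

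Section \ref{sec:main} presents the method and the results, and Section \ref{sec:future} lists what remains open. All proofs are in the appendix.

\section{Posterior drift with many sources}\label{sec:main}

We first fix notation. Let $\sigma=\gamma^{-1}$ be the logistic function, with $\gamma(0)=-\infty$ and $\gamma(1)=\infty$. The feature space $\cX$ is any measurable space. Source $k$ has $m_k\ge2$ observations, $m=\sum_k m_k$ and $m_S=\sum_{k\in S}m_k$. To avoid rounding we take $n$ and all $m_k$ to be even. Write $f_*=\I\{\eta_Q>1/2\}$ and $\mu=|2\eta_Q-1|$. The excess risk of a classifier $f$ is
\[
\cE_Q(f)=Q(f(x)\ne y)-Q(f_*(x)\ne y)=\int\mu\,|f-f_*|\,dQ_X .
\]
For a fixed $\Delta>0$, the drifts lie in $\cB=\{b\in\R^d:\sup_x|b^\top T(x)|\le\Delta\}$.

It helps to view a drift as a threshold. Let $\tau_b(x)=\sigma(-b^\top T(x))$. For $k\in S$ put $\tau=\tau_{\beta_k}$ and $a_k=\eta_k(1-\tau)+(1-\eta_k)\tau$. Then \eqref{eq:model} says that
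\begin{equation}\label{eq:thin}
\eta_k(1-\tau)=a_k\eta_Q,\qquad (1-\eta_k)\tau=a_k(1-\eta_Q),\qquad \sigma(-\Delta)\le a_k\le\sigma(\Delta).
\end{equation}
So if each observation of source $k$ is kept with probability $|y-\tau(x)|$, the kept observations have regression function $\eta_Q$. Subtracting the two equations gives
\begin{equation}\label{eq:linear}
\eta_k-\tau_{\beta_k}=a_k\,(2\eta_Q-1).
\end{equation}
Thus the target Bayes classifier is $\I\{\eta_k>\tau_{\beta_k}\}$ for every related source.

Our method takes a learning algorithm $A$, which maps samples of any size to classifiers, and a finite set $\cC$ of thresholds $\cX\to(0,1)$. Until Section \ref{sec:link}, $\cC$ is a minimal $m^{-2}$-net of $\{\tau_b:b\in\cB\}$ in the supremum norm, chosen inside that set. An \emph{alignment} $j$ consists of a nonempty set $S_j$ of sources and a threshold $\tau_{jk}\in\cC$ for each $k\in S_j$. It is a guess of which sources are related and of their drifts.

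\paragraph{Step 1: one classifier per alignment.}
Draw independent $N_k\sim\mathrm{Poisson}(m_k/4)$ and take the first $\min(N_k,m_k/2)$ observations of source $k$. For an alignment $j$, keep each such observation from a source $k\in S_j$ with probability $|y-\tau_{jk}(x)|$. Run $A$ on the kept observations, in random order, and call the result $h_j$.

\paragraph{Step 2: one score per source.}
For each alignment $j$ and each $\lambda\in\{2^{-1},\dots,2^{-\lceil\log_2m\rceil}\}$, start with the weight
\[
W_{j\lambda}=(2K|\cC|)^{-|S_j|}/\lceil\log_2m\rceil .
\]
Go through the second halves of the source samples in a fixed order, one observation per round. Suppose that the next observation comes from source $k$. Only alignments with $k\in S_j$ take part in this round, and we put $w_j=\sum_\lambda\lambda W_{j\lambda}$. For every $x$, let $p(x)$ be the smallest of the values $\tau_{jk}(x)$ such that
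\[
\sum_jw_j\,\I\{\tau_{jk}(x)\le p(x)\}\ \ge\ \sum_jw_jh_j(x).
\]
By minimality there is $u(x)\in[0,1]$ for which the functions $g_j=\I\{\tau_{jk}<p\}+u\,\I\{\tau_{jk}=p\}$ satisfy
\begin{equation}\label{eq:balance}
\sum_jw_j\big(h_j(x)-g_j(x)\big)=0 .
\end{equation}
Now reveal the observation $(x,y)$ and multiply $W_{j\lambda}$ by $1+\lambda r_j$, where
\[
r_j=\big(y-\tau_{jk}(x)\big)\big(h_j(x)-g_j(x)\big).
\]
After the last round, pick for each source $k$ one of its rounds uniformly at random, with its functions $p$ and $u$, and draw $U$ uniformly from $[0,1]$. Set $\hat\eta_k(x)=p(x)$ if $U>u(x)$. Otherwise let $\hat\eta_k(x)$ be halfway between $p(x)$ and the next larger element of $\{\tau(x):\tau\in\cC\}\cup\{1\}$. This breaks ties so that the average of $\I\{\hat\eta_k>\tau_{jk}\}$ over $U$ is $g_j$.

\paragraph{Step 3: linear adjustment on the target.}
Run $A$ on the first half of the target sample to get $h_0$. Let $\hat f$ minimize the number of errors on the second half over
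\[
\cG=\big\{\I\{\hat\eta_k>\tau\}:k\le K,\ \tau\in\cC\big\}\cup\{h_0\}.
\]

Since $\I\{\hat\eta_k>\tau_b\}=\I\{\gamma(\hat\eta_k)+b^\top T>0\}$, the candidates other than $h_0$ have the form used by \citet{maity}. However, $\hat\eta_k$ need not be close to $\eta_k$. The first two steps use no target data, so the same scores serve every target.

\subsection{Convergence of the excess risk}

We make three assumptions. The first describes the sources.

\begin{assumption}[Related sources]\label{ass:related}
There is a nonempty set $S$ such that, for $k\in S$, the $k$th sample is i.i.d.\ from a law $P_k$ that satisfies \eqref{eq:model} with $\beta_k\in\cB$. These samples, the i.i.d.\ target sample, and the collection of all remaining data are mutually independent.
\end{assumption}

The sources outside $S$ are otherwise arbitrary and need not be i.i.d. The related sources may have different covariate distributions, but they have to overlap with the target.

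\begin{assumption}[Overlap]\label{ass:overlap}
For some $\Lambda\ge1$ and all $k\in S$, $\Lambda^{-1}Q_X\le P_{k,X}\le\Lambda Q_X$.
\end{assumption}

The density ratios are unknown and need not be smooth. The last assumption limits the noise near the decision boundary, and is vacuous for $\alpha=0$.

\begin{assumption}[Margin condition]\label{ass:margin}
For some $\alpha\ge0$, $C_\alpha\ge1$ and all $t>0$, $Q_X(\mu\le t)\le C_\alpha t^\alpha$.
\end{assumption}

Compared with \citet{maity}, we drop the estimability of the source regression function and the strong convexity condition. In exchange we bound the drift and the density ratios, and our margin condition counts the points where $\eta_Q=1/2$.

To state the result, let $R_A(N)$ be the supremum of $\E\,\cE_{Q'}(A(D))$. Here $D$ is an i.i.d.\ sample from $Q'$ of any size at least $N$, and $Q'$ ranges over the laws with regression function $\eta_Q$ and $(\Lambda e^\Delta)^{-1}Q_X\le Q'_X\le\Lambda e^\Delta Q_X$. This is the risk of $A$ in ordinary supervised learning of the target, allowing a bounded reweighting of the covariates. Put
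\[
\theta=\frac{1+\alpha}{2+\alpha}.
\]
Positive constants $c,C$ depend only on $\Delta,\Lambda,\alpha,C_\alpha$, and on the parameters $\eps$, $s$, $L$ where these appear.

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions \ref{ass:related}--\ref{ass:margin}, for every algorithm $A$,
\[
\E\,\cE_Q(\hat f)\le2\Lambda e^\Delta R_A(c\,m_S)+C\left(\frac{|S|\,d\log m}{m_S}+\frac{d+\log K}{n}\right)^\theta .
\]
Even if no source is related, $\E\,\cE_Q(\hat f)\le2R_A(n/2)+C\{(d+\log K)/n\}^\theta$. If all sources are related and Step 3 uses a single index $k$, drawn with probability $m_k/m$, the term $\log K$ can be omitted.
\end{theorem}

The proof is in Appendix \ref{app:upper}, and the idea is as follows. For the correct alignment, $h_j$ is trained on data with the target regression function, so it is accurate. In Step 2 each alignment bets that its own classifier will beat the thresholded score, and $r_j$ is its gain. Equation \eqref{eq:balance} places the score so that the total weight cannot grow. Hence no alignment gains much, including the correct one. So for a typical related source $k$, the score $\hat\eta_k$ thresholded at $\tau_{\beta_k}$ is nearly as accurate as the correct $h_j$. That classifier involves just one drift, which is all that the target has to fit.

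\begin{remark}
The method does not use $S$, $\alpha$ or $\Lambda$. Standard nonparametric classes are preserved, with other constants, by bounded reweighting. Their supervised rates therefore transfer with $m_S$ as the sample size. This covers smooth decision boundaries \citep{tsybakov04} and smooth regression functions \citep{audibert}.

The drift class enters only through $\log|\cC|$ and the VC dimension of $\cG$. If the $\beta_k$ have at most $d_0$ nonzero coordinates and $\cC$ is restricted accordingly, $d\log m$ becomes $d_0\log(dm)$ and the other $d$ becomes $d_0\log(2d)$.
\end{remark}

\begin{corollary}[VC classes]\label{cor:vc}
Let $A$ be empirical risk minimization over a class $\cH$ of VC dimension at most $V$, where $V\ge1$. Under Assumptions \ref{ass:related}--\ref{ass:margin}, for every $\eps\in(0,1]$,
\[
\E\,\cE_Q(\hat f)\le(1+\eps)\Lambda^2e^\Delta\inf_{h\in\cH}\cE_Q(h)+C\left(\frac{V+|S|\,d\log m}{m_S}+\frac{d+\log K}{n}\right)^\theta .
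\]
Also $\E\,\cE_Q(\hat f)\le(1+\eps)\inf_{h\in\cH}\cE_Q(h)+C\{(V+d+\log K)/n\}^\theta$. The term $\log K$ can be omitted as in Theorem \ref{thm:upper}.
\end{corollary}

We next ask whether this rate can be improved. Take $1\le d\le V$ and $K$ sources of size $\ell$. Consider the minimax expected excess risk under Assumptions \ref{ass:related}--\ref{ass:margin}, with $f_*\in\cH$ and $|S|\ge K/2$. Let $\mathfrak R$ be its supremum over all $\cX$, all $T:\cX\to\R^d$ and all $\cH$ of VC dimension at most $V$. Define $\mathfrak R_{\rm all}$ in the same way with $|S|=K$.

\begin{theorem}[Lower bound]\label{thm:lower}
If $C_\alpha\ge4^\alpha$, then for every $\Lambda\ge1$,
\begin{align*}
\mathfrak R_{\rm all}&\ge c\min\left\{1,\ \frac Vn,\ \frac Vm+\frac dn\right\}^\theta,\\
\mathfrak R&\ge c\min\left\{1,\ \frac Vn,\ \frac Vm+\frac1{\ell\log^{2+\alpha}(2K)}+\frac dn\right\}^\theta .
\end{align*}
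\end{theorem}

The proof is in Appendix \ref{app:lower}.

\begin{remark}
Corollary \ref{cor:vc} and Theorem \ref{thm:lower} give the exact order
\[
\mathfrak R_{\rm all}\asymp\min\{1,\ V/m+d/n\}^\theta\qquad\text{whenever }\ell\ge n\log m,
\]
uniformly in $K$, $d$ and $V$. In this range, splitting the source into any number of differently drifted pieces costs only a constant factor. For fixed $d$ and all $K,\ell,n,V$, the two results show that $\mathfrak R$ equals $\min\{1,V/n,V/m+1/\ell+1/n\}^\theta$ up to powers of $\log m$.
\end{remark}

\begin{remark}
For $\alpha>0$, our target term $(d/n)^\theta$ is larger than the term $(d/n)^{(1+\alpha)/2}$ of \citet{maity}. This is the price of an unknown source regression function. Our lower bound for this term holds for every $m$, with no covariate shift and with a logistic risk that is strongly convex on $\cB$. The same construction shows that $\beta$ has no uniformly consistent estimator.
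\end{remark}

\subsection{Misspecified classes}

Supervised learning admits oracle inequalities with leading constant one, whereas Corollary \ref{cor:vc} has the constant $\Lambda^2e^\Delta$. The next theorem shows that this constant is the right one. A smaller constant needs $n$ of order $V$, however large the source is.

\begin{theorem}[Optimal leading constant]\label{thm:constant}
Let $K=d=1$ and $T\equiv1$, and let $\beta_1=\Delta$ be known. For every $0\le\kappa<\Lambda^2e^\Delta$ there is $c_\kappa>0$ with the following property. For every $V$ there is a class $\cH$ of VC dimension $V$ such that, for all $m$, all $n\le c_\kappa V$ and every estimator $\tilde f$,
\[
\E\,\cE_Q(\tilde f)\ge\kappa\inf_{h\in\cH}\cE_Q(h)+c_\kappa
\]
for some $(P_1,Q)$ that satisfies Assumptions \ref{ass:related} and \ref{ass:overlap} and has $\mu\ge c_\kappa$.
\end{theorem}

\subsection{Unknown link functions}\label{sec:link}

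\citet{maity} report from simulations that a wrong link does little harm to prediction. We now find the worst-case cost of not knowing it. For $s>1$, let $\Gamma_s$ consist of the increasing bijections $G:\R\to(0,1)$ with $G(0)=1/2$ such that, on $[-2\Delta,2\Delta]$, $1/L\le G'\le L$ and the H\"older norm of order $s$ is at most $L$. For large $L$ this includes the inverses of the logit, probit, cauchit and recentred cloglog links. We replace \eqref{eq:model} by
\begin{equation}\label{eq:link}
G_k^{-1}(\eta_Q)=G_k^{-1}(\eta_k)+\beta_k^\top T,\qquad k\in S,
\end{equation}
where each source has its own unknown $G_k\in\Gamma_s$. Put $J=\lceil n^{1/(s(2+\alpha)+1)}\rceil$. We run the same three steps, with $\cC$ a minimal $J^{-s}$-net inside $\{G(-b^\top T):G\in\Gamma_s,\ b\in\cB\}$ and with $A$ as in Corollary \ref{cor:vc}.

\begin{theorem}[Unknown links]\label{thm:link}
Let Assumptions \ref{ass:related}--\ref{ass:margin} hold with \eqref{eq:link} in place of \eqref{eq:model}. If $f_*\in\cH$, $m_S\ge|S|n$ and $d\log m\le J$, then
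\[
\E\,\cE_Q(\hat f)\le C\left\{(V/m_S)^\theta+n^{-\frac{s(1+\alpha)}{s(2+\alpha)+1}}\right\}.
\]
If $V\ge J$ and $L$ and $C_\alpha$ are large enough, there are $\cX,T,\cH$ for which the minimax risk is at least a constant times the second term. This holds even when $K=d=1$ and both $P_1$ and $\beta_1$ are known.
\end{theorem}

An unknown link thus costs a polynomial factor in $n$, with an exponent that does not depend on the dimension of $\cX$. Theorems \ref{thm:constant} and \ref{thm:link} are proved in Appendices \ref{app:lower} and \ref{app:link}.

\section{Future work}\label{sec:future}

\paragraph{Computation:} Our results concern sample size. The method calls $A$ once per alignment, which is $m^{O(Kd)}$ times. We do not know whether \eqref{eq:headline} can be attained with a number of calls that is polynomial in $K$.

\paragraph{Very small sources:} Our lower bound for the middle term of \eqref{eq:headline} uses unrelated sources and lacks the factor $d$. The exact rate is open when all sources are related and each is much smaller than the target sample.

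\paragraph{Other outcomes:} Rejection sampling corrects any bounded exponential tilt of the law of $y$ given $x$. It is natural to ask for versions of Theorem \ref{thm:upper} for several classes and for generalized linear models.

\begin{thebibliography}{99}\small
\bibitem[Audibert and Tsybakov(2007)]{audibert} J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. \emph{Ann. Statist.} 35, 2007.
\bibitem[Cai and Pu(2024)]{caipu} T. Cai and H. Pu. Transfer learning for nonparametric regression: non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272, 2024.
\bibitem[Cai and Wei(2021)]{caiwei} T. Cai and H. Wei. Transfer learning for nonparametric classification: minimax rate and adaptive classifier. \emph{Ann. Statist.} 49, 2021.
\bibitem[Cesa-Bianchi et al.(2007)]{cms} N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Mach. Learn.} 66, 2007.
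\bibitem[Chakraborty and Maity(2026)]{chakraborty} A. Chakraborty and S. Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.
\bibitem[Chernov and Vovk(2009)]{chernov} A. Chernov and V. Vovk. Prediction with expert evaluators' advice. \emph{ALT}, 2009.
\bibitem[Fithian and Hastie(2014)]{fithian} W. Fithian and T. Hastie. Local case-control sampling: efficient subsampling in imbalanced data sets. \emph{Ann. Statist.} 42, 2014.
\bibitem[Gopalan et al.(2022)]{gopalan} P. Gopalan, A. Kalai, O. Reingold, V. Sharan and U. Wieder. Omnipredictors. \emph{ITCS}, 2022.
\bibitem[Greenland et al.(1999)]{greenland} S. Greenland, J. Robins and J. Pearl. Confounding and collapsibility in causal inference. \emph{Statist. Sci.} 14, 1999.
\bibitem[Hanneke and Kpotufe(2022)]{hk} S. Hanneke and S. Kpotufe. A no-free-lunch theorem for multitask learning. \emph{Ann. Statist.} 50, 2022.
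\bibitem[Hanneke and Xu(2026)]{hx} S. Hanneke and M. Xu. When more data doesn't help: limits of adaptation in multitask learning. arXiv:2601.20774, 2026.
\bibitem[Jain and Orlitsky(2020)]{jain} A. Jain and A. Orlitsky. A general method for robust learning from batches. \emph{NeurIPS}, 2020.
\bibitem[Kim and Perdomo(2023)]{kimperdomo} M. Kim and J. Perdomo. Making decisions under outcome performativity. \emph{ITCS}, 2023.
\bibitem[Konstantinov et al.(2020)]{konstantinov} N. Konstantinov, E. Frantar, D. Alistarh and C. Lampert. On the sample complexity of adversarial multi-source PAC learning. \emph{ICML}, 2020.
\bibitem[Koolen and van Erven(2015)]{koolen} W. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. \emph{COLT}, 2015.
\bibitem[Li et al.(2022)]{licaili} S. Li, T. Cai and H. Li. Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. \emph{J. R. Stat. Soc. B} 84, 2022.
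\bibitem[Maity et al.(2021)]{maity} S. Maity, D. Dutta, J. Terhorst, Y. Sun and M. Banerjee. A linear adjustment based approach to posterior drift in transfer learning. arXiv:2111.10841, 2021.
\bibitem[Massart and N\'ed\'elec(2006)]{massart} P. Massart and \'E. N\'ed\'elec. Risk bounds for statistical learning. \emph{Ann. Statist.} 34, 2006.
\bibitem[Okoroafor et al.(2025)]{okoroafor} P. Okoroafor, R. Kleinberg and M. Kim. Near-optimal algorithms for omniprediction. \emph{FOCS}, 2025.
\bibitem[Qiao and Valiant(2018)]{qiao} M. Qiao and G. Valiant. Learning discrete distributions from untrusted batches. \emph{ITCS}, 2018.
\bibitem[Reeve et al.(2021)]{reeve} H. Reeve, T. Cannings and R. Samworth. Adaptive transfer learning. \emph{Ann. Statist.} 49, 2021.
\bibitem[Robins and Ritov(1997)]{robins} J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16, 1997.
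\bibitem[Scott(2019)]{scott} C. Scott. A generalized Neyman--Pearson criterion for optimal domain adaptation. \emph{ALT}, 2019.
\bibitem[Tian and Feng(2023)]{tianfeng} Y. Tian and Y. Feng. Transfer learning under high-dimensional generalized linear models. \emph{J. Amer. Statist. Assoc.} 118, 2023.
\bibitem[Tsybakov(2004)]{tsybakov04} A. Tsybakov. Optimal aggregation of classifiers in statistical learning. \emph{Ann. Statist.} 32, 2004.
\bibitem[Tsybakov(2009)]{tsybakov09} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[van der Vaart and Wellner(1996)]{vdvw} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Zadrozny et al.(2003)]{zadrozny} B. Zadrozny, J. Langford and N. Abe. Cost-sensitive learning by cost-proportionate example weighting. \emph{ICDM}, 2003.
\bibitem[Zhivotovskiy and Hanneke(2018)]{zh} N. Zhivotovskiy and S. Hanneke. Localization of VC classes: beyond local Rademacher complexities. \emph{Theoret. Comput. Sci.} 742, 2018.
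\end{thebibliography}

\appendix
\section{Technical definitions and facts}

The VC dimension of a class of classifiers is the largest size of a set on which it realizes all labelings. To avoid measurability questions, classes are taken to be countable and algorithms jointly measurable. The H\"older norm of order $s$ bounds the derivatives up to order $\lceil s\rceil-1$ and the H\"older constant, with exponent $s-\lceil s\rceil+1$, of the last of them. We use four standard facts.

\begin{fact}\label{fact:net}
The set $\{b^\top T:b\in\cB\}$ is a ball in a normed space of dimension at most $d$. It therefore has a $\delta$-net of size at most $(1+2\Delta/\delta)^d$ in the supremum norm. A H\"older ball of order $s$ on a bounded interval has a $\delta$-net of size at most $\exp(C\delta^{-1/s})$ \citep[Theorem 2.7.1]{vdvw}.
\end{fact}

\begin{fact}\label{fact:vc}
For a fixed real function $g$, the sets $\{g+b^\top T>0\}$, $b\in\R^d$, have VC dimension at most $d+1$. By Sauer's lemma, the union of $K$ such classes and one more set has VC dimension at most $C(d+\log K)$.
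\end{fact}

\begin{fact}\label{fact:chain}
Let $\mathcal D\subset\{0,1\}^N$ have VC dimension at most $v$, where $v\ge1$. Let $\zeta_1,\dots,\zeta_N$ be independent, centred and bounded by $4$. Let $Z_r$ be the maximum of $|\sum_i\zeta_iD_i|$ over $D\in\mathcal D$ with $\sum_iD_i\le r$, and zero if there is no such $D$. Then
\[
(\E Z_r^4)^{1/4}\le C\sqrt{vr\log(e+N/r)}.
\]
This is the chaining bound combined with Haussler's covering bound \citep[Corollary 2.2.5 and Theorem 2.6.4]{vdvw}.
\end{fact}

\begin{fact}[Assouad]\label{fact:assouad}
Let $\omega$ be uniform on $\{-1,1\}^J$. Suppose that changing one coordinate of $\omega$ changes the law of the data by at most $1/2$ in total variation. Then every estimator of $\omega$ gets an expected fraction at least $1/4$ of the coordinates wrong \citep[Section 2.7]{tsybakov09}.
\end{fact}

\section{Proofs}

\subsection{Upper bound}\label{app:upper}

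The proof uses Lemma \ref{lem:score} for Step 2 and Lemma \ref{lem:erm} for Step 3. Both are proved below.

\begin{proof}[Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:vc}]
Fix $\eps\in(0,1]$. The class $\cG$ is independent of the second half of the target sample. By Fact \ref{fact:vc} and Lemma \ref{lem:erm},
\begin{equation}\label{eq:step3}
\E\,\cE_Q(\hat f)\le(1+\eps)\,\E\min_{f\in\cG}\cE_Q(f)+C\{(d+\log K)/n\}^\theta .
\end{equation}
Taking $f=h_0$ gives the second claim of the theorem. Applying Lemma \ref{lem:erm} to $h_0$ as well gives the second claim of the corollary.

The first claims are trivial if $m_S<48|S|\log m$. Otherwise we remove from $S$ all sources with $m_k<24\log m$, which at most halves $m_S$. So assume $m_k\ge24\log m$ for all $k\in S$. Define
\[
\pi_k=\frac{m_k}{m_S},\qquad e_k(f)=\int a_k\mu\,|f-f_*|\,dP_{k,X},\qquad \bar a=\sum_{k\in S}\pi_k\int a_k\,dP_{k,X}.
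\]
Let $\tilde Q$ have regression function $\eta_Q$ and covariate law $\bar a^{-1}\sum_{k\in S}\pi_ka_kP_{k,X}$. By \eqref{eq:thin} and Assumption \ref{ass:overlap}, $\tilde Q$ is one of the laws in the definition of $R_A$, because $\sigma(\Delta)/\sigma(-\Delta)=e^\Delta$. Moreover, for all $f$,
\begin{equation}\label{eq:compare}
\cE_Q(f)\le\frac{\Lambda\,e_k(f)}{\sigma(-\Delta)},\qquad
\sum_{k\in S}\pi_ke_k(f)=\bar a\,\cE_{\tilde Q}(f)\le\Lambda\sigma(\Delta)\,\cE_Q(f).
\end{equation}

Let $j$ be an alignment with $S_j=S$ and $\|\tau_{jk}-\tau_{\beta_k}\|_\infty\le m^{-2}$ for all $k\in S$. We compare its training set with an ideal one, which uses $N_k$ observations of $P_k$ without truncation and the exact thresholds $\tau_{\beta_k}$. The Poisson tail bound gives $\Pr(N_k>m_k/2)\le e^{-m_k/12}\le m^{-2}$. Using the same uniform variables to decide which observations are kept, the two sets coincide except with probability $2/m$.

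By \eqref{eq:thin}, the ideal set is a Poisson process with intensity $(\bar am_S/4)\,\tilde Q$. Given its size, it is therefore an i.i.d.\ sample from $\tilde Q$. By Chebyshev's inequality the size is at least $\bar am_S/8$, except with probability $C/m_S$. Let $\tilde R$ be the supremum of the expected excess risk of $A$ under $\tilde Q$ over sample sizes at least $\bar am_S/8$. We have shown that
\begin{equation}\label{eq:step1}
\E\,\cE_{\tilde Q}(h_j)\le\tilde R+C/m_S .
\end{equation}

By \eqref{eq:linear}, Lemma \ref{lem:score} applies to $j$ with $\delta=m^{-2}$. By Fact \ref{fact:net}, $\log|\cC|\le Cd\log m$. Combining the lemma with \eqref{eq:compare} and \eqref{eq:step1},
\begin{equation}\label{eq:step2}
\sum_{k\in S}\pi_k\,\E\,\cE_Q\big(\I\{\hat\eta_k>\tau_{jk}\}\big)\le(1+\eps)\frac{\Lambda\bar a}{\sigma(-\Delta)}\tilde R+C\left(\frac{|S|d\log m}{m_S}\right)^\theta .
\end{equation}
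The left side is at least $\E\min_{\cG}\cE_Q$. We also have $\bar a\le\sigma(\Delta)$ and $\tilde R\le R_A(cm_S)$. So \eqref{eq:step3} with $\eps=0.4$ proves the theorem.

For the corollary, note that $\tilde Q$ satisfies the margin condition with constant $\Lambda e^\Delta C_\alpha$. Lemma \ref{lem:erm} and \eqref{eq:compare} give
\[
\bar a\tilde R\le(1+\eps)\Lambda\sigma(\Delta)\inf_{h\in\cH}\cE_Q(h)+C(V/m_S)^\theta .
\]
Insert this in \eqref{eq:step2} and rescale $\eps$.

Finally, suppose that all sources are related and one index is drawn with probability $m_k/m$. Then $\cG$ has VC dimension at most $Cd$. The index belongs to a removed source with probability at most $24K\log m/m$, and otherwise it has law $\pi$. So $\E\min_{\cG}\cE_Q$ exceeds the left side of \eqref{eq:step2} by at most $24K\log m/m$, which is absorbed in the bound.
\end{proof}

\begin{lemma}\label{lem:score}
Let $j$ be an alignment and $S=S_j$. Suppose that the sources in $S$ are i.i.d.\ samples, independent of each other and of the remaining data, and that Assumptions \ref{ass:overlap} and \ref{ass:margin} hold. Suppose that for some $\delta\in[0,1]$ and functions $a_k\ge a_0>0$,
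\[
\big|\eta_k-\tau_{jk}-a_k(2\eta_Q-1)\big|\le\delta,\qquad k\in S.
\]
Then, with $\pi_k$ and $e_k$ defined as above, $\eps\in(0,1]$, and $C$ depending also on $a_0$,
\begin{align*}
\sum_{k\in S}\pi_k\,\E\,e_k\big(\I\{\hat\eta_k>\tau_{jk}\}\big)\le{}&(1+\eps)\sum_{k\in S}\pi_k\,\E\,e_k(h_j)\\
&+C\left(\frac{|S|\log(m|\cC|)}{m_S}\right)^\theta+C\delta^{1+\alpha}.
\end{align*}
\end{lemma}

\begin{proof}
The initial weights sum to $(1+1/(2K))^K-1<1$. They stay positive because $|\lambda r_{j'}|\le1/2$ for every alignment $j'$. In a round of source $k$, the total weight changes by
\[
\sum_{j'}w_{j'}r_{j'}=(y-p)\sum_{j'}w_{j'}(h_{j'}-g_{j'})+\sum_{j'}w_{j'}(p-\tau_{j'k})(h_{j'}-g_{j'}),
\]
with all functions evaluated at the observed $x$. The first sum is zero by \eqref{eq:balance}. Each term of the second is nonpositive, since $g_{j'}=1$ when $p>\tau_{j'k}$ and $g_{j'}=0$ when $p<\tau_{j'k}$. So the total weight never exceeds one, whatever the data.

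Index by $i$ the $m_S/2$ rounds of the sources in $S$, and write $r^{(i)}$ and $g^{(i)}$ for $r_j$ and $g_j$ in round $i$. Let $B$ be minus the logarithm of the initial value of $W_{j\lambda}$, so that $\log2\le B\le C|S|\log(m|\cC|)$. The final value of $W_{j\lambda}$ is at most one, and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. Hence, for every $\lambda$ in the grid,
\begin{equation}\label{eq:regret}
\sum_i\big\{r^{(i)}-\lambda(r^{(i)})^2\big\}\le B/\lambda .
\end{equation}

Let round $i$ belong to source $k$. Its observation is independent of $(h_j,g^{(i)})$. We have $(r^{(i)})^2\le|h_j-g^{(i)}|$ and
\[
\int a_k(2\eta_Q-1)(h_j-g^{(i)})\,dP_{k,X}=e_k(g^{(i)})-e_k(h_j).
\]
With $\nu=\lambda+\delta$, it follows that
\[
\E\big[r^{(i)}-\lambda(r^{(i)})^2\,\big|\,h_j,g^{(i)}\big]\ge e_k(g^{(i)})-e_k(h_j)-\nu\int\big(|g^{(i)}-f_*|+|h_j-f_*|\big)\,dP_{k,X}.
\]
Put $\eps'=\eps/3$. For any $g:\cX\to[0,1]$, split $\cX$ according to whether $\mu>\nu/(\eps'a_0)$. Assumptions \ref{ass:overlap} and \ref{ass:margin} give
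\[
\nu\int|g-f_*|\,dP_{k,X}\le\eps'e_k(g)+C\nu^{1+\alpha}.
\]
Take expectations in \eqref{eq:regret} and divide by $m_S/2$. Writing $k(i)$ for the source of round $i$, we get
\[
(1-\eps')\frac2{m_S}\sum_i\E\,e_{k(i)}(g^{(i)})\le(1+\eps')\sum_{k\in S}\pi_k\,\E\,e_k(h_j)+C(\lambda+\delta)^{1+\alpha}+\frac{2B}{\lambda m_S}.
\]
The functional $e_k$ is affine on functions with values in $[0,1]$. By the definition of $\hat\eta_k$, the average on the left is therefore the left side of the lemma. Also $(1+\eps')/(1-\eps')\le1+\eps$. If $B\le m_S$, the grid contains a $\lambda$ within a factor two of $(B/m_S)^{1/(2+\alpha)}$, and this choice proves the claim. If $B>m_S$ the claim is trivial, because $a_k\mu\le2$.
\end{proof}

The next lemma is a form of the bound of \citet{massart}, and we make no claim of novelty for it. We include a proof, using the offset symmetrization found in \citet{zh}, because we need it without a logarithmic factor and with leading constant near one.

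\begin{lemma}\label{lem:erm}
Let $Q'$ be any law, with its own $\mu$, $f_*$ and excess risk $\cE$. Let $\cG$ have VC dimension at most $v$, where $v\ge1$, and let $t_0\ge(v/N)^{1/(2+\alpha)}$. Suppose that $Q'_X(\mu\le t)\le C_0t^\alpha$ for all $t\ge t_0$. Then an empirical risk minimizer $\hat g$ over $\cG$, based on $N$ observations, satisfies
\[
\E\,\cE(\hat g)\le(1+\eps)\inf_{g\in\cG}\cE(g)+Ct_0^{1+\alpha},
\]
where $C$ depends only on $\eps\in(0,1]$, $\alpha$ and $C_0$.
\end{lemma}

\begin{proof}
By enlarging $v$ we may assume $v=Nt_0^{2+\alpha}$. Let $D_g=|g-f_*|$; these functions form a class of VC dimension at most $v$. The excess loss of $g$ at $(x,y)$ equals $(\mu(x)-\xi)D_g(x)$, where $\xi$ does not depend on $g$, $\E[\xi\mid x]=0$ and $|\xi|\le2$. Let $Q_N$ be the empirical measure and $\cE_N$ the empirical excess risk. Since $\E\,\cE_N(\hat g)\le\inf_g\cE(g)$, it suffices to bound the expected supremum of
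\[
\cE(g)-(1+\eps)\cE_N(g)=\Big\{Q'-\big(1+\tfrac\eps2\big)Q_N\Big\}(\mu D_g)+Q_N\Big[\big\{(1+\eps)\xi-\tfrac\eps2\mu\big\}D_g\Big].
\]
In the first term, use Jensen's inequality to replace $Q'$ by an independent empirical measure $Q_N'$. Then write
\[
Q_N'-(1+\tfrac\eps2)Q_N=(1+\tfrac\eps4)(Q_N'-Q_N)-\tfrac\eps4(Q_N'+Q_N)
\]
and symmetrize with random signs. Both terms are now controlled by the bound
\begin{equation}\label{eq:offset}
\E\sup_g\sum_{i=1}^N\big\{\zeta_i-\tfrac\eps4\mu(x_i)\big\}D_g(x_i)\le CNt_0^{1+\alpha},
\end{equation}
where the $\zeta_i$ are bounded by $4$ and, given the covariates, independent and centred.

To prove \eqref{eq:offset}, put $t_l=2^lt_0$. Split the indices into the shells $I_0=\{i:\mu(x_i)\le t_0\}$ and $I_l=\{i:t_{l-1}<\mu(x_i)\le t_l\}$ for $l\ge1$. Their sizes satisfy $\E|I_l|\le C_0Nt_l^\alpha$. We take the supremum separately on each shell, conditionally on the covariates. By Fact \ref{fact:chain}, shell $0$ contributes at most $C\sqrt{v|I_0|}$, whose mean is at most $CNt_0^{1+\alpha}$.

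For $l\ge1$, let $Z_r$ be as in Fact \ref{fact:chain} for the shell $I_l$. Put $B_l=\log(e+|I_l|t_l^2/v)$ and $r_0=vB_l/t_l^2$. For $r\ge r_0$ we have $\E Z_r^4\le C(vrB_l)^2$. The supremum on this shell is at most
\[
Z_{r_0}+\sum_{r\in\{2r_0,4r_0,\dots\}}\big(Z_r-\eps t_lr/16\big)_+ .
\]
Since $(z-a)_+\le z^4/a^3$ for $a>0$, its conditional mean is at most $CvB_l/t_l$. By Jensen's inequality, $\E B_l\le\log(e+C_02^{l(2+\alpha)})\le Cl$. The sum over $l\ge1$ is thus at most $Cv/t_0=CNt_0^{1+\alpha}$.
\end{proof}

\subsection{Lower bounds}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use three versions of one construction. In each, the related sources have covariate law $Q_X$.

Fix an integer $J\le V$ and $t\in(0,1]$. For $\omega\in\{-1,1\}^J$, the target $Q_\omega$ has atoms $x_1,\dots,x_J$, each of mass $t^\alpha/(2J)$, with $\eta_Q(x_i)=\sigma(\omega_it)$. Elsewhere $\eta_Q\ge5/8$. The class $\cH$ contains all labelings of the atoms, extended by $1$, so $f_*\in\cH$. At the atoms $\mu=\tanh(t/2)\ge t/3$, and elsewhere $\mu\ge1/4$. Hence Assumption \ref{ass:margin} holds with $C_\alpha=4^\alpha$.

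The excess risk is at least $t^{1+\alpha}/6$ times the fraction of misclassified atoms. Changing the sign at one atom contributes at most $t^{2+\alpha}/(4J)$ to the Kullback--Leibler divergence per observation. By Pinsker's inequality, for $N$ observations,
\begin{equation}\label{eq:tv}
Nt^{2+\alpha}\le J\quad\Longrightarrow\quad\text{the resulting total variation distance is at most }0.36 .
\end{equation}

\paragraph{The classifier.}
Let all sources equal $Q_\omega$, with zero drift, and put the remaining mass on one point where $\eta_Q=3/4$. Take $J=V$ and $t^{2+\alpha}=\min\{1,V/(m+n)\}$. By \eqref{eq:tv} and Fact \ref{fact:assouad},
\[
\mathfrak R_{\rm all}\ge c\min\{1,V/n,V/m\}^\theta .
\]

\paragraph{The drift.}
Take $J=d$ and spread the remaining mass uniformly over $d$ disjoint segments. Let $T$ be the $i$th unit vector on atom $i$ and on segment $i$. All sources have the same law $P$, and the drift has coordinates $\Delta/2+\omega_it$. At the atoms we set $\eta_P=\sigma(-\Delta/2)$, which does not depend on $\omega$.

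On the segments we hide the drift in fine random variation, a device familiar from \citet{robins}. The map $\phi_b(z)=\sigma(\gamma(z)+b)$ is strictly concave for $b>0$. There is $t_1=t_1(\Delta)\in(0,\min\{1,\Delta/2\}]$ such that, for $t\le t_1$, the equation
\begin{equation}\label{eq:match}
\tfrac12\phi_{\Delta/2+t}\big(\tfrac34+z\big)+\tfrac12\phi_{\Delta/2+t}\big(\tfrac34-z\big)=\phi_{\Delta/2-t}\big(\tfrac34\big)
\end{equation}
has a solution $z\in(0,1/8)$. Indeed, the left side is the larger one at $z=0$. At $z=1/8$ it is the smaller one for small $t$, by strict concavity and continuity.

Cut each segment into $M$ equal pieces. If $\omega_i=-1$, set $\eta_P=3/4$ on segment $i$. If $\omega_i=1$, set $\eta_P=3/4\pm z$ there, with an independent random sign for each piece. Every outcome satisfies our assumptions, since $\eta_Q\ge\eta_P\ge5/8$ on the segments.

Except with probability $(m+n)^2/M$, no two observations fall in the same piece. Given such covariates, and after averaging over the signs, the labels on the segments are independent. The source labels have mean $3/4$. By \eqref{eq:match} the target labels have mean $\phi_{\Delta/2-t}(3/4)$. Neither depends on $\omega$, so only the target labels at the atoms are informative. Take $t=\min\{t_1,(d/n)^{1/(2+\alpha)}\}$ and $M$ large. By \eqref{eq:tv} and Fact \ref{fact:assouad},
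\[
\mathfrak R_{\rm all}\ge c\min\{1,d/n\}^\theta .
\]
The segments make the Hessian of the logistic risk at least $c/d$ on $\cB$. If we delete the atoms and take $t=t_1$, drifts a fixed distance apart become indistinguishable as $M\to\infty$. This justifies the last remark of Section 2.1.

\paragraph{The size of each source.}
Here the unrelated sources mask the related ones, as in \citet{qiao}. Return to the first construction, with $J=V$ and
\[
t=\min\big\{c_1\ell^{-1/(2+\alpha)}/\log(2K),\ (V/n)^{1/(2+\alpha)}\big\}.
\]
Let $Q_0$ be the same law with $\eta_Q=1/2$ at the atoms. Under $Q_\omega^{\otimes\ell}$, the log likelihood ratio against $Q_0^{\otimes\ell}$ is a sum of independent terms bounded by $t$. Its mean and variance are at most $\ell t^{2+\alpha}$. For small $c_1$, Bernstein's inequality shows that it exceeds $1/50$ with probability at most
\[
\exp\{-c/(\ell t^{2+\alpha}+t)\}\le1/(50K).
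\]

Put $\rho=e^{-1/50}$. Independently for each source, with probability $\rho$ let it be related, with law $Q_\omega$. Otherwise draw its $\ell$ observations jointly from the probability measure proportional to $(Q_0^{\otimes\ell}-\rho Q_\omega^{\otimes\ell})_+$. This positive part has mass at least $1-\rho$, so the resulting mixture is at most $\max(Q_0^{\otimes\ell},\rho Q_\omega^{\otimes\ell})$. Its distance from $Q_0^{\otimes\ell}$ is thus at most the mass of $(\rho Q_\omega^{\otimes\ell}-Q_0^{\otimes\ell})_+$, which is at most $1/(50K)$.

The law of all the source data is therefore within $1/50$ of a law that does not depend on $\omega$. With \eqref{eq:tv} for the target, Fact \ref{fact:assouad} applies. By Markov's inequality, more than half of the sources are unrelated with probability at most $2(1-\rho)\le1/25$. So some admissible configuration has an expected fraction at least $1/4-1/25$ of misclassified atoms. This gives
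\[
\mathfrak R\ge c\min\big\{V/n,\ 1/(\ell\log^{2+\alpha}(2K))\big\}^\theta .
\]
Since $\mathfrak R\ge\mathfrak R_{\rm all}$, the three bounds together prove the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:constant}]
Choose $z>\sigma(-\Delta)$ so close to $\sigma(-\Delta)$ that $\Lambda^2(1-z)/z>\kappa$. Put $\mu_0=2\sigma(\gamma(z)+\Delta)-1>0$, and choose $q\in(0,1)$ with $(1-q)\mu_0\ge q(1-z)\Lambda$.

The space consists of $V$ segments and a point $x_0$. The source $P=P_1$ spreads mass $1/(1+\Lambda)$ uniformly over the segments. The rest is on $x_0$, where $\eta_P=1$. The class $\cH$ consists of the classifiers that are constant on each segment and equal to $1$ at $x_0$.

Each segment is independently \emph{mixed} with probability $q$, and \emph{plain} otherwise. On a plain segment, $\eta_P=z$ and $dQ_X/dP_X=1$. A mixed segment is cut into $M$ equal pieces. Independently for each piece, $(\eta_P,dQ_X/dP_X)$ equals $(1,1/\Lambda)$ with probability $z$ and $(0,\Lambda)$ otherwise. On these pieces $\eta_Q=\eta_P$. The point $x_0$ receives the remaining target mass. Its density ratio lies between $1/\Lambda$ and $1+\Lambda^{-1}-\Lambda^{-2}\le\Lambda$. So Assumptions \ref{ass:related} and \ref{ass:overlap} hold, and $\mu\ge\mu_0$.

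Fix a point $x$ in a segment. Compare the law of the data given that this segment is plain with its law given that the segment is mixed and $\eta_P(x)=0$. Use the same configuration on all other segments. Then the laws of one target observation differ by at most $\Lambda/V$. After averaging over the pieces, the source samples have the same law unless two source points share a piece or one falls in the piece of $x$. So the two laws of the data differ by at most $\xi=\Lambda n/V+2m^2/M$.

Let $p$ be the probability that $\tilde f(x)=1$ given that the segment is plain. The average excess risk at $x$, per unit of source mass, is at least
\[
(1-q)\mu_0(1-p)+q(1-z)\Lambda(p-\xi)\ \ge\ q(1-z)\Lambda(1-\xi).
\]
For the member of $\cH$ that labels plain segments $1$ and mixed segments $0$, the same quantity is $qz/\Lambda$. So the average of $\E\,\cE_Q(\tilde f)-\kappa\inf_{\cH}\cE_Q$ over our random configurations is at least
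\[
\frac{q}{1+\Lambda}\Big\{\Lambda(1-z)(1-\xi)-\frac{\kappa z}{\Lambda}\Big\}.
\]
By the choice of $z$, this exceeds a positive constant when $n/V$ is small and $M$ is large.
\end{proof}

\subsection{Unknown links}\label{app:link}

\begin{proof}[Proof of Theorem \ref{thm:link}]
We first extend \eqref{eq:linear}. Let $\tau_k^*=G_k(-\beta_k^\top T)$ and $z=G_k^{-1}(\eta_Q)$. Then
\[
\eta_k-\tau_k^*=G_k(z-\beta_k^\top T)-G_k(-\beta_k^\top T),\qquad \eta_Q-\tfrac12=G_k(z)-G_k(0).
\]
Both differences have the sign of $z$. Their absolute values lie in $[|z|/L,L|z|]$ if $|z|\le\Delta$, and in $[\Delta/L,1]$ otherwise. Hence
\begin{equation}\label{eq:linear2}
\eta_k-\tau_k^*=a_k(2\eta_Q-1)\quad\text{for some function with}\quad c\le a_k\le C .
\end{equation}
The lower bound on $G'$ also shows that all thresholds take values in $[\Delta/L,1-\Delta/L]$.

\paragraph{Upper bound.}
Put $\delta=J^{-s}$. Then $\delta^{1+\alpha}$ and $(J/n)^\theta$ both have the order of the second term in the theorem. By Fact \ref{fact:net} and the conditions on $m$, we have $\log(m|\cC|)\le CJ$. As in the proof of Theorem \ref{thm:upper}, we may assume that $m_k\ge24\log m$ for $k\in S$. Let $j$ be an alignment with $S_j=S$ and $\|\tau_{jk}-\tau_k^*\|_\infty\le\delta$.

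Except with probability $1/m$, the training set of $h_j$ agrees with a Poisson process of intensity $\frac14\sum_{k\in S}m_k|y-\tau_{jk}(x)|P_k(dx,dy)$. The total mass of this intensity is at least $cm_S$. Let $\tilde Q$ be its normalization, with regression function $\tilde\eta$, and let $p_k=dP_{k,X}/dQ_X$. Then $cQ_X\le\tilde Q_X\le CQ_X$, and by \eqref{eq:linear2}
\[
2\tilde\eta-1=\frac{\sum_{k\in S}m_kp_k(\eta_k-\tau_{jk})}{\sum_{k\in S}m_kp_k\{\eta_k(1-\tau_{jk})+(1-\eta_k)\tau_{jk}\}}=\tilde a\,(2\eta_Q-1)+O(\delta),
\]
where $c\le\tilde a\le C$.

For a large constant $C_1$, the functions $2\tilde\eta-1$ and $2\eta_Q-1$ have the same sign and comparable size outside $\{\mu\le C_1\delta\}$. That set has mass $O(\delta^\alpha)$, and on it both functions are $O(\delta)$. It follows that $\tilde Q$ satisfies the margin condition for $t\ge\delta$. It also follows that each of $\cE_Q(f)$ and $\cE_{\tilde Q}(f)$ is at most a constant times the other, plus $C\delta^{1+\alpha}$. Since $f_*\in\cH$, Lemma \ref{lem:erm} gives
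\[
\E\,\cE_Q(h_j)\le C(V/m_S)^\theta+C\delta^{1+\alpha}.
\]
Lemma \ref{lem:score} applies by \eqref{eq:linear2}, and each $e_k$ is comparable to $\cE_Q$. So $\E\min_{\c�G}\cE_Q$ obeys the same bound, with the extra term $C(|S|J/m_S)^\theta\le C(J/n)^\theta$. The VC dimension of $\cG$ is at most $\log_2(K|\cC|+1)\le CJ$. A last use of Lemma \ref{lem:erm} proves the upper bound.

\paragraph{Lower bound.}
Cut $[-\Delta,-\Delta/2]$ into $J$ equal intervals with midpoints $z_i$. Let $\varphi$ be smooth and supported in $(-1,1)$, with $\varphi(0)=1$. For $\omega\in\{-1,1\}^J$ define
\[
G_\omega(z)=\sigma(z)-c_1\delta\sum_{i=1}^J\omega_i\,\varphi\big(4J(z-z_i)/\Delta\big).
\]
For large $L$ and small $c_1$, these functions belong to $\Gamma_s$.

Take $\beta_1=\Delta$ and $P_{1,X}=Q_X$. Place atoms $x_1,\dots,x_J$, each of mass $\delta^\alpha/(2J)$, with $T(x_i)=-z_i/\Delta$ and $\eta_1(x_i)=\sigma(z_i)$. Put the remaining mass at a point with $T=1$ and $\eta_1=1/2$. There $\eta_Q=\sigma(\Delta)$ for every $\omega$. The source does not depend on $\omega$. Let $\cH$ contain all labelings of the atoms, extended by $1$.

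The point $G_\omega^{-1}(\sigma(z_i))$ lies in the $i$th interval, because $G_\omega=\sigma$ at its endpoints. Also $G_\omega=\sigma$ on $[-\Delta/4,\Delta/4]$. So $\eta_Q(x_i)=G_\omega(G_\omega^{-1}(\sigma(z_i))-z_i)$ depends on $\omega$ only through $\omega_i$. By \eqref{eq:linear2}, $2\eta_Q(x_i)-1$ has sign $\omega_i$ and size comparable to $c_1\delta$.

The margin condition therefore holds for large $C_\alpha$. Changing one coordinate of $\omega$ gives a Kullback--Leibler divergence of at most $Cc_1^2n\delta^{2+\alpha}/J\le Cc_1^2$. For small $c_1$, Fact \ref{fact:assouad} applies and yields the lower bound $c\delta^{1+\alpha}$.
\end{proof}

\end{document}
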